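# Solving linear programs with a Gaussian constraint matrix at nearly the cost of Gaussian elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A\in\mathbb R^{m\times n}$, $m<n$, be a standard Gaussian matrix. We give a deterministic algorithm which, with high probability over $A$, solves exactly every linear programming problem with constraint matrix $A$ in $O(nm^2\ln^{13}n)$ operations of the real-number model with square roots. The right-hand side and the objective are arbitrary and may depend on $A$. The same bound holds for the expectation of the worst case over these two vectors. Up to the logarithmic factor, this is the cost of one Gaussian elimination on $A$, and no fast matrix multiplication is used. For $n=2m$, the best earlier bound known to us, obtained through the condition number $\bar\chi_A$, is of order at least $n^5$.

**Keywords:** Linear Programming, Probabilistic Analysis, Real-Number Model, Sparse Recovery.

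## 1 Introduction

We study the pair of linear programming (LP) problems

$$\text{Primal:}\quad \min\{c^Tx:\ Ax=b,\ x\ge 0\} \tag{1}$$

and

$$\text{Dual:}\quad \max\{b^Ty:\ s=c-A^Ty\ge 0\}, \tag{2}$$

with real data and $A\in\mathbb R^{m\times n}$, $1\le m<n$. To *solve* the pair is to produce exact optimal solutions of both problems, or a Farkas certificate that one of them is infeasible. An *operation* is an arithmetic operation, a comparison or a square root.

Vavasis and Ye [15] solved the pair in a number of operations polynomial in $n$ and $\ln\bar\chi_A$, where $\bar\chi_A$ depends on $A$ alone. Todd, Tunçel and Ye [13] identified $\bar\chi_A$ with the maximum of $\|B^{-1}A\|$ over the bases $B$ of $A$. They deduced that $E(\ln\bar\chi_A)=O(\min\{m\ln n,n\})$ when $A$ is standard Gaussian, that is, has independent $N(0,1)$ entries. So a random matrix gives polynomial expected time, whatever $b$ and $c$ may be.

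The polynomial has remained large. The Vavasis–Ye iteration count has been improved to $O(n^{2.5}\ln n\,\ln(\bar\chi_A+n))$ [1]. Dadush, Natura and Végh [2] need $O(mn^{\omega+1}\ln^2n\,\ln(\bar\chi_A+n))$ operations for a feasible pair, where $\omega\ge2$ is the exponent of matrix multiplication. For $n=2m$, some square submatrix of $A$ is exponentially ill-conditioned [10], so $\ln\bar\chi_A$ really is of order $n$ and this bound is about $n^{\omega+3}$. General LP is now reported to be strongly polynomial, but the bound in [8] is $O(n^{50})$ in our notation. Nearly cubic bounds are known when $b$ and $c$ are random as well [11]. Approximate solutions cost $n^{\omega+o(1)}$ operations per bit [4], but the number of bits needed for an exact solution depends on $b$ and $c$.

In this paper we give an algorithm whose operation count satisfies, for standard Gaussian $A$,

$$E\Big(\sup_{b,c}\ \mathrm{Ops}(A,b,c)\Big)=O(nm^2\ln^{13}n).$$

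Up to logarithms, the whole problem costs as much as one interior-point iteration done with ordinary linear algebra. We count operations only: we do not bound the bit sizes of the numbers, and our constants are far from practical.

There are two obstacles. The first is that the optimal basis may be exponentially ill-conditioned, so that about $m$ bits of accuracy are needed. We show that, as long as $\ell$ bits determine neither the primal nor the dual solution, the remaining problem has numerical rank about $m/\ell$. The later bits are therefore cheap (Sections 3 and 4).

The second obstacle is that the optimal solution may have $n$ widely separated magnitudes, so that each approximate solution reveals only one variable. We predict many magnitudes at once by greedy sparse recovery. The prediction can fail, but each failure exhibits an improbable block of columns, and a Gaussian matrix has few of these (Sections 5 and 6).

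Several tools are borrowed. Fixing variables from approximate solutions is due to Tardos [12]; see also [2]. Our regularization is that of the proximal method of multipliers [9]. The analysis of the greedy method by classes of magnitudes follows an idea of Zhang [16].

We write $[i]=\{1,\dots,i\}$, $e$ for the vector of ones, $e_S$ for the indicator vector of $S$, and $\circ$ for the componentwise product. Unmarked norms are Euclidean or spectral. A square matrix $H$ is *monotone* if $\xi^TH\xi\ge0$ for all $\xi$. We assume that $n$ exceeds a large absolute constant, since smaller problems can be solved by enumeration.

## 2 What Do We Need from A?

The algorithm uses three deterministic properties of $A$. Put

$$g=m\lceil\ln^3n\rceil,\qquad h=\lceil 240\,g\ln n\rceil .$$

Let $\sigma_{\min}(A_S)$ be the smallest of the $\min\{m,|S|\}$ singular values of the column submatrix $A_S$.

**(A1)** $A\neq0$, and $\sigma_{\min}(A_S)\ge 2^{1-h/k}\|A\|$ for every $k\in[g]$ and every nonempty $S$ with $\big||S|-m\big|\ge k-1$.

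For $k=1$, this says that any $m$ columns are independent and gives $\bar\chi_A\le2^h$. For larger $k$, it says that conditioning improves quickly away from square submatrices.

A *subproblem* $(C,E)$ is given by disjoint index sets with $|C|\le m\le|C\cup E|$. It is problem (1) with $x_C$ free, $x_E\ge0$, and all other variables zero. Its dual requires $s_C=0$ and $s_E\ge0$. The equations confine $x_E$ to a translate $\mathcal X$ of

$$W=W(C,E)=\{x_E:\ A_Cx_C+A_Ex_E=0\text{ for some }x_C\},$$

and $s_E$ to a translate $\mathcal S$ of $W^\perp=\{A_E^Ty:\ A_C^Ty=0\}$. Let $P$ and $Q$ be the orthogonal projections onto $W$ and $W^\perp$, and put

$$N=|E|,\quad r_P=\dim W^\perp=m-|C|,\quad r_D=N-r_P,\quad r=\min\{r_P,r_D\}.$$

A *basis* is a set $B\subseteq E$ of size $r_P$. It determines a *basic pair* in $\mathcal X\times\mathcal S$ with $x_{E\setminus B}=0$ and $s_B=0$. The basis and the pair are *optimal* if the pair is nonnegative.

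**Lemma 1** *Assume (A1), and let $k\in[g]$ and $u\in\mathbb R^E$. If $u$ has at most $r_P+1-k$ nonzeros, then $\|u\|\le2^{h/k}\|Qu\|$. If it has at most $r_D+1-k$ nonzeros, then $\|u\|\le2^{h/k}\|Pu\|$.*

Proof. Since $Pu\in W$, some $x_C$ satisfies $A_Cx_C+A_Eu=A_EQu$. In the first case the left side involves at most $m+1-k$ columns, and (A1) applies.

In the second case write $Qu=A_E^Ty$ with $A_C^Ty=0$. Let $S$ consist of $C$ and the zeros of $u$. Then $|S|\ge m+k-1$ and $\|A_S^Ty\|\le\|Pu\|$. Hence $\|Qu\|\le\|A\|\|y\|\le2^{h/k-1}\|Pu\|$. ∎

The second property concerns the *test subspaces*. These are the spaces $W(C,G)$ with $G=[n]\setminus C$, and the spaces $W(C,G)^\perp$ with $|G|\le2g$. A test subspace has codimension $p\le2g$, and we write it as the nullspace of a matrix $U$ with $p$ orthonormal rows.

For disjoint $S,T\subseteq G$, let $U_{T|S}$ consist of the columns of $U_T$ projected orthogonally to the range of $U_S$. We call $T$ *bad after* $S$ unless the singular values of $U_{T|S}$ lie in $[\sigma,9\sigma]$ for some $\sigma>0$.

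**(A2)** For every test subspace of codimension $p\ge\sqrt h$, and every sequence of disjoint nonempty sets $T_1,T_2,\dots$ of total size at most $p/20$, fewer than $h/p$ of the sets $T_i$ are bad after $T_1\cup\dots\cup T_{i-1}$.

The last property is used only to deal with degeneracy.

**(A3)** If $|S|<m$ and $T\not\subseteq S$, then $Ae_T$ is not in the range of $A_S$. If $|S|>m$, then no nonzero 0–1 vector is in the range of $A_S^T$.

We call $A$ *typical* if (A1)–(A3) hold. Sections 4 and 5 assume that $A$ is typical.

## 3 Complementarity Problems of Low Rank

We need a solver whose cost per bit is that of one factorization. For very small rank we use the cutting-plane method of Vaidya [14].

**Proposition 1** *Let $L\ge\ln(2k)$. Suppose a convex set in $\mathbb R^k$ lies within distance $2^L$ of the origin and contains a ball of radius $2^{-L}$. Then a point of the set can be found deterministically with $O(kL)$ calls to a separation oracle and $O(k^4L)$ further operations.*

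For larger rank we use short steps with partial updating, as in Karmarkar [6] and Kojima, Mizuno and Yoshise [7].

**Lemma 2** *Let $H=\delta I+Z\Gamma Z^T$ be given in this form, where $\delta>0$, $Z\in\mathbb R^{N\times k}$ has orthonormal columns, and $\Gamma-\delta I$ is monotone. Let $q\in\mathbb R^N$, and suppose that $2N$, $1/\delta$, $\|H\|$ and $\|q\|$ are at most $2^L$. Then in $O(Nk^2L)$ operations we can find $\xi>0$ with*

$$3/4\le\xi_i(H\xi+q)_i\le5/4\quad\text{for all }i.$$

Proof. *Case $k^2\le N$.* For $\pi\in\mathbb R^k$, let $\xi_i(\pi)$ be the positive root of $\xi_i(\delta\xi_i+q_i+(Z\pi)_i)=1$. It is a decreasing function of $(Z\pi)_i$ with Lipschitz constant $1/\delta$. Hence

$$\Phi(\pi)=\Gamma^{-1}\pi-Z^T\xi(\pi)$$

is strongly monotone with modulus $\delta/\|\Gamma\|^2$ and has Lipschitz constant $2/\delta$. Its zero $\pi^*$ has norm $2^{O(L)}$. Moreover,

$$(H\xi(\pi)+q)_i=1/\xi_i(\pi)-(Z\Gamma\Phi(\pi))_i .$$

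So it suffices to reach $\|\Phi(\pi)\|\le2^{-L'}$ for a suitable $L'=O(L)$. At any other $\pi$, the halfspace $\{\pi':\Phi(\pi)^T(\pi'-\pi)<0\}$ contains a fixed ball of radius $2^{-O(L)}$ about $\pi^*$. By Proposition 1, we finish after $O(kL)$ evaluations of $\Phi$, each costing $O(Nk)$, and $O(k^4L)$ further operations.

*Case $k^2>N$.* Take a large $\Theta=2^{O(L)}$ and add a variable $\xi_0$. With $\xi'=\xi-\xi_0e$, define

$$\zeta=H\xi'+q+\xi_0e,\qquad \zeta_0=(N+1)\Theta-e^T\xi-e^TH\xi' .$$

The matrix $\hat H$ of this enlarged system is monotone, and it differs from $\delta I$ by a matrix of rank at most $k+2$. Write $\hat\xi,\hat\zeta$ for the enlarged vectors. We keep them positive and maintain

$$\|\hat\xi\circ\hat\zeta-\nu e\|\le0.1\nu .$$

This holds at $\hat\xi=\Theta e$, $\nu=\Theta^2$. We also keep a diagonal matrix $\Delta$, resetting $\Delta_{ii}$ to $\hat\zeta_i/\hat\xi_i$ whenever $\Delta_{ii}\hat\xi_i/\hat\zeta_i$ leaves $[0.9,1.1]$.

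A step sets $\nu^+=\max\{1,(1-0.01/\sqrt{N+1})\nu\}$ and adds $(u,\hat Hu)$ to $(\hat\xi,\hat\zeta)$, where

$$((\hat H+\Delta)u)_i=\nu^+/\hat\xi_i-\hat\zeta_i .$$

Monotonicity gives $\|\Delta^{1/2}u\|^2+\|\Delta^{-1/2}\hat Hu\|^2\le0.015\nu$. So the vectors of relative changes in $\hat\xi$ and $\hat\zeta$ have norms at most $0.14$. The new products differ from $\nu^+e$ by $(\hat\zeta-\Delta\hat\xi)\circ u+u\circ\hat Hu$, which has norm at most $0.03\nu$. Thus the invariant persists.

We reach $\nu=1$ in $O(\sqrt NL)$ steps. A step changes the numbers $\ln(\hat\zeta_i/\hat\xi_i)$ by $O(\sqrt N)$ in total, so there are $O(NL)$ resets. With the Sherman–Morrison–Woodbury formula, a step costs $O(Nk)$ and a reset costs $O(k^2)$. The total is $O(Nk^2L)$.

At the end,

$$\xi'^TH\xi'+q^T\xi+(N+1)\Theta\xi_0=\hat\xi^T\hat\zeta\le2(N+1).$$

Since $|q^Te|\le\Theta$, we get $\delta\|\xi'\|^2+q^T\xi'+N\Theta\xi_0\le2(N+1)$. Hence $\|\xi'\|$ and $\Theta\xi_0$ have a bound $2^{O(L)}$ that does not depend on $\Theta$. For $\Theta$ large enough, dropping $\xi_0$ changes each product by less than $0.1$. ∎

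## 4 Refining One of the Two Solutions

Fix a subproblem that has an optimal solution, with $r\ge1$, $0\notin\mathcal X$ and $0\notin\mathcal S$. Assume that an orthonormal basis of the smaller of $W$ and $W^\perp$ is at hand. All vectors in this section lie in $\mathbb R^E$.

We are given guesses $\bar x\in\mathcal X$ and $\bar s\in\mathcal S$ of unknown quality. Let $\bar x_{\min}$ and $\bar s_{\min}$ be the least absolute values of their nonzero components. For an optimal basic pair $(x^*,s^*)$ put

$$\alpha=\max\{\|x^*-\bar x\|,\bar x_{\min}\},\quad \beta=\max\{\|s^*-\bar s\|,\bar s_{\min}\},\quad \rho=2\max\{\alpha,\beta\}.$$

Statements about these numbers are meant for all optimal basic pairs at once. Our aim is to reduce one of the two errors by a factor of about

$$\theta=2^{-\ell_0},\qquad \ell_0=\lceil8h/r\rceil .$$

Note that $2^{h/r}$ exceeds every fixed power of $n$.

For $0<\epsilon<1$ and $t>0$, an *$(\epsilon,t)$-point* is a positive pair

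$$x=\bar x+Pz+\epsilon Qz,\qquad s=\bar s+Qz+\epsilon Pz \tag{3}$$

with $\mu/2\le x_is_i\le2\mu$ for all $i$, where $\mu=\epsilon t^2$. Equations (3) say that $s-\bar s=K(x-\bar x)$, with $K=\epsilon P+\epsilon^{-1}Q$. There is such a point with all products equal to $\mu$, obtained by minimizing

$$\bar s^Tx+\tfrac12(x-\bar x)^TK(x-\bar x)-\mu\sum_i\ln x_i .$$

**Lemma 3** *Let $(x,s)$ be an $(\epsilon,t)$-point with $t\le\rho$, and put $t'=\max\{t,\|z\|/(3\sqrt N)\}$. Then $t'\le\rho$ and*

$$x^Ts^*+s^Tx^*\le2N\mu+\epsilon\|z\|\rho. \tag{4}$$

*If $\epsilon'\le\epsilon$, every $(\epsilon',t')$-point $(x',s')$ satisfies*

$$x^Ts'+s^Tx'+\tfrac12\epsilon'\|z'\|^2\le22N(\epsilon/\epsilon')^2\mu'. \tag{5}$$

Proof. Any two pairs of the form (3) satisfy

$$(x-x')^T(s-s')=(z-z')^T(\epsilon z-\epsilon'z'). \tag{6}$$

The optimal pair has this form with $\epsilon'=0$ and $\|z'\|\le\rho$. This gives (4), even with $\epsilon\|z\|^2$ added on the left. Therefore $\|z\|\le\rho+\sqrt{2N}\,t\le3\sqrt N\rho$, and $t'\le\rho$.

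For $0<\epsilon'\le\epsilon$, the right side of (6) is at least $\frac12\epsilon'\|z'\|^2-2\epsilon^2\|z\|^2/\epsilon'$. Now (5) follows from $\|z\|^2\le9Nt'^2$ and $\mu\le(\epsilon/\epsilon')\mu'$. ∎

It will be convenient to exchange dependent and independent variables. Given $B\subseteq E$, associate with a pair $(x,s)$ the vectors $v=(s_B,x_{E\setminus B})$ and $w=(x_B,s_{E\setminus B})$. If $\dot s=K\dot x$, the corresponding vectors satisfy

$$\dot v^T\dot w=\dot x^T\dot s\ge\tfrac\epsilon2(\|\dot v\|^2+\|\dot w\|^2).$$

So $\dot w=M\dot v$ for a monotone matrix $M$ with $\|M\|\le2/\epsilon$. The symmetry of $K$ gives $M^T=\Sigma M\Sigma$, where $\Sigma$ is diagonal with entries $1$ on $B$ and $-1$ elsewhere. Since $K$ is a multiple of $I$ plus a matrix of rank $r$, a product with $M$ costs $O(Nr)$ after $O(Nr^2)$ preparatory operations.

For an integer $\ell\ge\ell_0$ put $\Omega=2^\ell$. A point *of level $\ell$* is an $(\epsilon,t)$-point with

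$$\epsilon=\Omega^{-25},\qquad t\le\rho,\qquad \|z\|\le\Omega t .$$

**Lemma 4** *A point of level $\ell_0$ can be found in $O(Nrh)$ operations.*

Proof. Let $f=\min(\bar x,\bar s)$ componentwise, and $t_0=\max\{\|f\|_\infty,\bar x_{\min}\}$. Since $\min(x^*,s^*)=0$, we have $t_0\le\rho$. We show how to compute an $(\epsilon,t)$-point for any $t\ge t_0$. Doing so for $t_0$, and again for the resulting $t'$, gives a point of level $\ell_0$ by (5) with $\epsilon'=\epsilon$.

Scale the data so that $\mu=1$. By symmetry we may assume $r=r_P$. Then $K$ has the form required in Lemma 2, with $k=r$.

The components of $\bar x$ and $\bar s$ may be arbitrarily large, so we truncate them from above at a large $\Theta=\Omega^{O(1)}$, obtaining $\hat x$ and $\hat s$. In $O(Nr^2\ell_0)=O(Nrh)$ operations, Lemma 2 gives a positive pair $(\hat x+u,\hat s+Ku)$ with products in $[3/4,5/4]$. The vectors $\hat x-f$ and $\hat s-f$ are nonnegative and complementary, so

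$$(u+f)^T(Ku+f)\le2N .$$

Hence $\|u\|$ and $\|Ku\|$ have a bound $\Omega^{O(1)}$ that does not depend on $\Theta$.

Choose $B$ so that $v$ holds the smaller member of each coordinate pair. Then $v_i\le3/\Theta$ at each truncated coordinate. Undo the truncation, reset these $v_i$ to $1/\max\{\bar x_i,\bar s_i\}$, and recompute $w$ so that (3) holds. The reset moves $w$ by at most $6\sqrt N/(\epsilon\Theta)$. For $\Theta$ large enough, the pair is positive and all its products lie in $[1/2,2]$. ∎

The next lemma is the main step. Given a point of level $\ell$, put

$$k=\lceil h/\ell\rceil,\qquad I_P=\{i:x_i>\Omega^{-5}t\},\qquad I_D=\{i:s_i>\Omega^{-5}t\}.$$

The two sets are disjoint, $k\le r$, and $2^{h/k}\le\Omega$.

**Lemma 5** *If $|I_P|\le r_P+1-k$, then $\|x-x^*\|\le\Omega^{-2}\rho$. If $|I_D|\le r_D+1-k$, then $\|s-s^*\|\le\Omega^{-2}\rho$. If neither holds, then $\ell<h$, and a point of level $\ell'=\ell+\lfloor\ell/50\rfloor$ can be found in $O(Nrh)$ operations.*

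Proof. Suppose $|I_P|\le r_P+1-k$. By (4), $s^Tx^*\le2\Omega\mu\rho/t$. So for $i\notin I_P$,

$$x_i^*\le 2x_i\,(s^Tx^*)/\mu\le4\Omega^{-4}\rho .$$

Thus $d=x-x^*$ satisfies $\|d_{E\setminus I_P}\|\le4\sqrt N\Omega^{-4}\rho$. Also $\|Qd\|\le\epsilon\|z\|\le\Omega^{-24}\rho$. Lemma 1 gives $\|d_{I_P}\|\le\Omega(\|Qd\|+\|d_{E\setminus I_P}\|)$, and the first claim follows. The second is symmetric.

Now suppose that neither inequality holds. Then $k\ge2$, because the sets are disjoint. So $\ell<h$ and $k\ell\le2h$. Let $\epsilon'=2^{-25\ell'}$ and take $t'$ from Lemma 3. We have

$$\epsilon/\epsilon'\le\Omega^{1/2},\qquad \Omega^{-1/2}\le\mu'/\mu\le\Omega^2 .$$

By Lemma 3, every $(\epsilon',t')$-point is of level $\ell'$. We compute one in three steps.

*Scaling.* Let $B=\{i:x_i\ge s_i\}$ and $V=\operatorname{diag}(v)$, and let $M$ be the matrix for $B$ and $\epsilon'$. For the new point use the variables $\xi=V^{-1}v'$ and $\zeta=Vw'/\mu'$. Then (3) becomes

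$$\zeta=H\xi+q,\qquad H=VMV/\mu',$$

and we need $\xi>0$ with all $\xi_i\zeta_i\in[1/2,2]$. Since $v_i^2\le2\mu$, we have $\|H\|\le\Omega^{O(1)}$.

Let $(\xi^\circ,\zeta^\circ)$ be the positive solution with all products equal to one. For this solution, (5) gives $v^Tw'+w^Tv'\le\Omega^2\mu'/2$. Hence

$$\|\zeta^\circ\|_1\le\Omega^2,\qquad \|\xi^\circ\|_1\le\Omega^4,\qquad \zeta^\circ\ge\Omega^{-4}e. \tag{7}$$

In particular $\|q\|\le\Omega^{O(1)}$.

*Low rank.* Choose $J_P\subseteq I_P$ of size $r_P+1-k$ and $J_D\subseteq I_D$ of size $r_D+1-k$. Let $F$ consist of the other $2k-2$ indices. Outside $F$ we have $v_i\le2\Omega^5\epsilon t$. With $\delta=\Omega^{-10}$, we claim that

$$\xi_F=0\ \text{ and }\ (H\xi)_F=0\quad\Longrightarrow\quad\|H\xi\|\le\delta\|\xi\|. \tag{8}$$

Indeed, $\dot v=V\xi$ and $\dot w=M\dot v$ vanish on $F$. The corresponding $\dot x$ equals $\dot w$ on $J_P$ and $\dot v$ on $J_D$, and $Q\dot x=\epsilon'Q\dot s$. By Lemma 1 and the symmetric argument,

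$$\|\dot w_{J_P}\|\le\Omega(\epsilon'\|\dot s\|+\|\dot v\|),\qquad \|\dot w_{J_D}\|\le\Omega(\epsilon'\|\dot x\|+\|\dot v\|).$$

Both $\|\dot x\|$ and $\|\dot s\|$ are at most $\|\dot v\|+\|\dot w\|$, so $\|\dot w\|\le3\Omega\|\dot v\|$. Therefore

$$\|H\xi\|\le3\Omega\,(2\Omega^5\epsilon t)^2\|\xi\|/\mu'\le12\,\Omega^{11.5}\epsilon\|\xi\|\le\delta\|\xi\|,$$

which proves (8).

Let $\Pi$ be the orthogonal projection onto the span of the vectors $e_i$, $He_i$ and $H^Te_i$ for $i\in F$. Its rank is at most $6k$. Recall that $H^T=\Sigma H\Sigma$. If $\Pi\xi=0$, then (8) applies to both $\xi$ and $\Sigma\xi$. So $H(I-\Pi)$ and $H^T(I-\Pi)$ have norms at most $\delta$, and

$$\tilde H=\Pi H\Pi+\delta(I+\Pi)\quad\text{satisfies}\quad\|H-\tilde H\|\le4\delta .$$

*Solution.* Apply Lemma 2 to $\tilde H$ and $q$, obtaining $\tilde\xi$ and $\tilde\zeta=\tilde H\tilde\xi+q$. The cost, including the construction of $\tilde H$ in factored form, is $O(Nr^2+Nk^2\ell)=O(Nrh)$. As $\tilde H$ is monotone,

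$$(\tilde\xi-\xi^\circ)^T(\tilde\zeta-\zeta^\circ)\ge-4\delta\|\xi^\circ\|\,\|\tilde\xi-\xi^\circ\|.$$

With (7), this yields

$$\Omega^{-4}\|\tilde\xi\|\le\tilde\xi^T\zeta^\circ\le\tfrac94N+4\Omega^{-6}(\|\tilde\xi\|+\Omega^4),$$

so $\|\tilde\xi\|\le3N\Omega^4$. Replacing $\tilde H$ by $H$ thus changes each product by at most $36N^2\Omega^{-2}<1/4$. Hence $\tilde\xi$ gives an $(\epsilon',t')$-point. ∎

At most $O(\ln n)$ levels are visited. Multiplying $\mathcal S$ and $\bar s$ by $\lambda$ before applying the last two lemmas, we obtain:

**Corollary 1** *For any $\lambda>0$, in $O(Nrh\ln n)$ operations we can find either a primal answer $x$ with $\|x-x^*\|\le\theta\max\{\alpha,\lambda\beta\}$, or a dual answer $s$ with $\lambda\|s-s^*\|\le\theta\max\{\alpha,\lambda\beta\}$.*

The right choice of $\lambda$ is the unknown ratio $\alpha/\beta$. A short search makes up for not knowing it.

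**Theorem 1** *Under the assumptions of this section, in $O(Nrh\ln^2n)$ operations we can choose a side, primal or dual, and a set $T\subseteq E$ with the following property. If the side is primal, every optimal basic pair satisfies*

$$x_i^*>0\ \ (i\in T),\qquad x_i^*\le2^{-7h/r}\|x^*-\bar x\|\ \ (i\notin T).$$

*If the side is dual, the same holds for $s^*$ and $\bar s$.*

Proof. For the basis $B$ of the pair, apply Lemma 1 with $k=1$ to $(x^*-\bar x)_B$. This gives

$$\|\bar x_{E\setminus B}\|_\infty\le\|x^*-\bar x\|\le2^{2h}\|\bar x_{E\setminus B}\|_\infty. \tag{9}$$

In particular, $\alpha=\|x^*-\bar x\|$ unless $x^*=\bar x$. Put $a(x)=\max\{\|x-\bar x\|,\bar x_{\min}\}$, so that $|a(x)-\alpha|\le\|x-x^*\|$.

It suffices to find $x$ with $\|x-x^*\|\le9\theta\alpha$, or $s$ with $\|s-s^*\|\le9\theta\beta$. In the first case take $T=\{i:x_i>10\theta a(x)\}$. Then $x^*$ is positive on $T$ and at most $20\theta\alpha$ elsewhere. If $x^*\ne\bar x$, this proves the claim. If $x^*=\bar x$, then $\alpha$ is its least nonzero component, so $x^*$ vanishes outside $T$. The second case is symmetric.

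Let $\Lambda$ be the list of numbers $2^l|\bar x_i/\bar s_j|$, over nonzero components and integers $|l|\le2h+1$. By (9) and its dual version, $\alpha/\beta$ lies between two members $\lambda$ and $2\lambda$ of $\Lambda$. So a primal answer at $\min\Lambda$, or a dual answer at $\max\Lambda$, finishes the search.

Otherwise, bisection with $O(\ln n)$ uses of Corollary 1 finds neighbors $\lambda_1<\lambda_2$ in $\Lambda$ with a dual answer $s$ at $\lambda_1$ and a primal answer $x$ at $\lambda_2$. The list need not be formed. It consists of the pairwise products of two lists of length $O(Nh)$, so a member of given rank can be selected in $O(Nh\ln n)$ operations [5].

Every optimal basic pair is of at least one of two types:

(i) $\alpha\le2\lambda_1\beta$, in which case $\|s-s^*\|\le2\theta\beta$;

(ii) $\lambda_2\beta\le2\alpha$, in which case $\|x-x^*\|\le2\theta\alpha$.

Put $\hat\alpha=a(x)$, define $\hat\beta$ from $s$ in the same way, and let $\lambda_3=\hat\alpha/\hat\beta$. A pair not of type (i) has $\hat\alpha\ge0.9\alpha$ and $\hat\beta\le\beta+\theta\alpha/\lambda_1\le0.6\alpha/\lambda_1$, which forces $\lambda_3>\lambda_1$. So if $\lambda_3\le\lambda_1$ we accept $s$. Symmetrically, if $\lambda_3\ge\lambda_2$ we accept $x$.

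If $\lambda_1<\lambda_3<\lambda_2$, pairs of both types satisfy $\max\{\alpha,\lambda_3\beta\}\le3\hat\alpha$. Use Corollary 1 once more, at $\lambda_3$. By symmetry, assume that the answer is a primal vector $x'$, so that $\|x'-x^*\|\le3\theta\hat\alpha$. If $a(x')\ge\hat\alpha/2$, then $\alpha\ge\hat\alpha/3$ and we accept $x'$. Otherwise $\alpha<0.6\hat\alpha$, no pair is of type (ii), and we accept $s$. ∎

## 5 Predicting the Large Components

Theorem 1 fixes many variables when the guesses are accurate. We obtain guesses by orthogonal least squares.

Consider a test subspace with matrix $U$ and codimension $p$. Suppose that $Uz$ is known for an unknown vector $z$. A *greedy step* adds to a set $S$ the new index that most reduces the distance from $Uz$ to the range of $U_S$.

**Lemma 6** *There is an absolute integer constant $K_0$ with the following property. Let $j\geq 1$, let $S_1$ arise from $S_0$ by $K_0j\lceil\ln n\rceil$ greedy steps, and let $\bar z$ minimize $\|U(\bar z-z)\|$ among vectors supported on $S_1$. Suppose that $|T|\le j$, that $|S_1\cup T|\le p/20$, and that the block $(S_1\cup T)\setminus S_0$ is not bad after $S_0$. Then*

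$$\|\bar z-z\|\le2^{3h/p}\max\{|z_i|:\ i\notin S_0\cup T\}.$$

Proof. Let $z'$ be $z$ with the components in $S_0\cup T$ set to zero. We first show that the residual norm falls to at most $2\|z'\|$.

Consider a step with current set $S$ and residual $f$, where $\|f\|>2\|z'\|$. Put $T'=T\setminus S$. Then $f$ differs from $U_{T'|S}z_{T'}$ by less than $\|f\|/2$. The projected block has singular values in some interval $[\sigma,9\sigma]$. So does $U_{T'|S}$, which arises from it by discarding some columns and projecting out others. Therefore

$$\tfrac23\sigma\|z_{T'}\|\le\|f\|\le18\sigma\|z_{T'}\|,\qquad f^TU_{T'|S}z_{T'}\ge\tfrac12\|f\|^2. \tag{10}$$

Some column of $U_{T'|S}$ thus has inner product at least $\|f\|^2/(2\|z_{T'}\|_1)$ with $f$ in absolute value. Its norm is at most $9\sigma$. So the step removes at least the fraction $\|z_{T'}\|^2/(729\|z_{T'}\|_1^2)$ of $\|f\|^2$.

Assign the step to the integer class $a$ for which $\|z_{T'}\|_\infty\in(n^{a-1},n^a]$. Let $j_a$ count the components of $z_T$ with absolute value in $(n^{a-2},n^a]$. In class $a$ we have $\|z_{T'}\|_1\le2\sqrt{j_a}\|z_{T'}\|$, so the fraction removed is at least $1/(2916j_a)$. By (10), $\|f\|$ varies by a factor of at most $27n^{3/2}$ within the class. The class therefore has $O(j_a\ln n)$ steps. Since $\sum_aj_a\le2j$, a suitable $K_0$ ensures $\|U(\bar z-z)\|\le2\|z'\|$.

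Now $d=\bar z-z+z'$ is supported on $S_1\cup T$, and $\|Ud\|\le3\|z'\|$. Lemma 1 with $k=\lceil p/2\rceil$ gives $\|d\|\le3\cdot2^{2h/p}\|z'\|$. Since $2^{h/p}\ge4\sqrt n$, the result follows. ∎

We can now describe the algorithm. It starts from a subproblem that has an optimal solution and performs *rounds* until $r=0$, when only one basis is left. A round has three steps.

1. If $0\in\mathcal X$, replace $b$ by $Ae_E$. If $0\in\mathcal S$, replace $c$ by $e_E$.
2. Restrict the current primal and dual predictions to $E$, and project them orthogonally onto $\mathcal X$ and $\mathcal S$ to obtain $\bar x$ and $\bar s$.
3. Apply Theorem 1 and remove $T$ from $E$. If the side is primal, add $T$ to $C$.

Step 1 is valid. If $0\in\mathcal X$, every dual feasible basis is optimal. The new problem has an optimal basis, and each such basis is dual feasible for the old one. The case $0\in\mathcal S$ is symmetric. By (A3), a replacement excludes the condition that caused it for as long as $r\ge1$. So there are at most two replacements.

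Step 3 leaves the optimal bases, viewed as sets $C\cup B$, unchanged. Suppose the side is primal. Every vertex of the primal optimal face belongs to an optimal basic pair, and the recession directions of the face are nonnegative. So $x_T>0$ on the whole face, and $s_T=0$ at every dual optimum. By convexity, dropping the constraints $x_T\ge0$ changes neither optimal set. The dual side is symmetric. Between replacements we may therefore fix one optimal basic solution $(x^*,y^*,s^*)$ for the analysis.

Each side makes its predictions in its own sequence of *phases*. Both sides start a new phase after a replacement. At the start of a phase we form *groups* $G$, each with a test subspace and an unknown vector $z$:

- On the primal side there is one group, $G=[n]\setminus C$, with subspace $W(C,G)$ and $z=x_G^*$.
- On the dual side, $E$ is one group if $N\le2g$, and is otherwise partitioned into groups of sizes between $g$ and $2g$. Each has subspace $W(C,G)^\perp$ and $z=s_G^*$.

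These data stay fixed during the phase, and each $Uz$ can be computed from $b$ or $c$. Let $p$ be the least codimension among the groups. With one group, $p$ is the side's current dimension, $r_P$ or $r_D$. With several groups, $g/2\le p\le2g$. In both cases $r\le p$ throughout the phase. For a sufficiently large constant $K_1$, put

$$R=\lceil h/p\rceil,\qquad j=\lfloor p/(K_1R\ln n)\rfloor .$$

If $j=0$, this side predicts the zero vector from then on.

Otherwise every group is initially *active* and keeps a set $S_G$, initially empty. To make a prediction, each active group extends $S_G$ by the greedy steps of Lemma 6 and obtains a vector $\bar z_G$. On the primal side this vector is the prediction. On the dual side, let $y_G$ be the least-squares solution of

$$A_C^Ty=c_C,\qquad A_G^Ty=c_G-\bar z_G,$$

with $C$ as at the start of the phase. The prediction is $c-A^T\bar y$, where $\bar y$ is the componentwise median of the vectors $y_G$.

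A prediction is kept until a round ends on its side. Then $T\cap G$ is added to each $S_G$, and a new prediction is made. A group becomes inactive once rounds of this side have fixed $jR$ of its indices during the phase. The phase ends when at least half of the groups are inactive.

**Lemma 7** *A phase with $j\ge1$ contains at most $8R$ rounds that end on its side.*

Proof. We first show that the error of each prediction is at most

$$2^{3h/p}\|\bar z_G-z\| \tag{11}$$

for at least half of the active groups. On the primal side this is trivial. On the dual side, (A1) gives $\|A\|\|y_G-y^*\|\le2^{2h/p}\|\bar z_G-z\|$. Let $\vartheta$ be the least number such that more than half of the errors $\|y_G-y^*\|$ are at most $\vartheta$. Then $\|\bar y-y^*\|\le\sqrt m\,\vartheta$, and at least half of the errors are at least $\vartheta$. This proves (11). The projection in Step 2 does not increase the error.

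Consider one of the first $8R$ rounds of the phase that end on this side. Let $\tau$ be the largest component of this side's optimal solution on the indices that remain in $E$ after the round. If there is no positive component, a replacement or termination follows and the phase is over. So assume $\tau>0$.

Charge the round to each active group that satisfies (11). We claim that for such a group, either $|T\cap G|\ge j$, or the block added to $S_G$ by this prediction and round is bad after the previous $S_G$.

Suppose not. Indices fixed earlier in the phase on this side already lie in $S_G$. All other indices of $G$ that were outside $E$ before the round carry zero components of $z$. So Lemma 6 gives $\|\bar z_G-z\|\le2^{3h/p}\tau$. By Theorem 1 and (11),

$$\tau\le2^{-7h/r}\,2^{6h/p}\,\tau<\tau,$$

a contradiction.

The first alternative occurs at most $R$ times for a group. Up to any round in which it fails for an active group, the group's blocks are disjoint and have total size at most

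$$8RK_0j\lceil\ln n\rceil+jR+j\le p/20,$$

by the choice of $K_1$. This also justifies the use of Lemma 6. Since $j\ge1$ implies $p\ge\sqrt h$, (A2) shows that fewer than $R$ of these blocks are bad. So each group is charged fewer than $2R$ times. Each round with $\tau>0$ charges more than a quarter of all groups, so there are fewer than $8R$ such rounds. ∎

**Theorem 2** *If $A$ is typical, then for all $b$ and $c$ the pair (1)–(2) can be solved deterministically in $O(nm^2\ln^{13}n)$ operations.*

Proof. First consider a subproblem that has an optimal solution. We keep the tableau and the basic pair of some basis, at an initial cost of $O(nm^2)$. A round needs at most $r$ pivots and one orthonormalization, which cost $O(Nr^2)$. By Theorem 1, a round costs $O(nrh\ln^2n)$ in all.

By Lemma 7 and $Rr\le2h$, the rounds ending on one side during one of its phases cost $O(nh^2\ln^2n)$. The factorizations for the groups cost $O(ng^2)$. So do all greedy steps of the phase, if we update the projected columns after each added index. Each prediction costs a further $O(ng)$. Thus a phase costs $O(nh^2\ln^2n)$.

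A completed phase with $\gamma$ groups fixes at least $\gamma jR/2\ge\gamma p/(4K_1\ln n)$ indices. The dimension of its side was at most $4\gamma p$ at the start. So there are $O(\ln^2n)$ phases.

If $j=0$, then $p^2=O(h\ln n)$. As $g\ge\ln^3n$, this happens only with a single group, so $p$ is the dimension of the side. With the zero prediction, each round on that side fixes at least the largest remaining component. There are at most $p$ such rounds, and they cost $O(np^2h\ln^2n)=O(nh^2\ln^3n)$.

We therefore find an optimal basis in $O(nh^2\ln^4n)=O(nm^2\ln^{12}n)$ operations. By cutting the computation off at this bound and checking its output, we also decide whether a subproblem has an optimal solution. It remains to produce certificates, which takes $O(\ln n)$ such runs.

Let $\mathcal P_i$ be the primal feasible set with the variables in $[i]$ made free. A run with $c=0$ tests whether it is empty, and $\mathcal P_m\ne\emptyset$. If $\mathcal P_0=\emptyset$, bisection finds $i$ with $\mathcal P_{i-1}=\emptyset\ne\mathcal P_i$. The minimum of $-x_i$ over $\mathcal P_i$ is attained and positive. Its dual solution satisfies $A^Ty\le0$ and $b^Ty>0$.

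Likewise, let $\mathcal D_i$ be the dual feasible set without the constraints in $[i]$. A run with $b=0$ tests whether it is empty, and $\mathcal D_{n-m}\neq\emptyset$. If $\mathcal D_0=\emptyset$, find $i$ with $\mathcal D_{i-1}=\emptyset\ne\mathcal D_i$. The subproblem $(\emptyset,[n]\setminus[i])$ with $b=-Ae_i$ has an optimal solution $x$ with $c^Tx<-c_i$. Then $x+e_i$ is a nonnegative vector in the nullspace of $A$ with negative cost. ∎

## 6 Analysis of Gaussian A

It remains to show that a Gaussian matrix is typical. We use the following standard estimate [3, Theorem II.13].

**Proposition 2** *Let $X\in\mathbb R^{a\times d}$, $a\ge d$, be standard Gaussian, and let $u>0$. Each of the events $\|X\|>\sqrt a+\sqrt d+u$ and $\sigma_{\min}(X)<\sqrt a-\sqrt d-u$ has probability at most $e^{-u^2/2}$.*

**Lemma 8** *A standard Gaussian $A$ violates (A1) with probability at most $e^{-n/2}+n^{-g}$.*

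Proof. We have $\|A\|\le3\sqrt n$ except with probability $e^{-n/2}$. By monotonicity of singular values, we need only treat sets with $|S|=m\pm(k-1)$.

Transpose $A_S$ if necessary so that it is tall. Its least singular value is at least $m^{-1/2}$ times the least distance from a column to the span of the others. Each such distance is the length of a standard Gaussian vector in $\mathbb R^k$, and so is at most $u$ with probability at most $u^k$. Hence

$$\Pr\big(\sigma_{\min}(A_S)<6\sqrt n\,2^{-h/k}\big)\le m(6n)^k2^{-h}.$$

There are at most $(n+1)^{2g}$ such sets, and $k\le g$. The sum of these probabilities is at most $n^{-g}$. ∎

**Lemma 9** *A standard Gaussian $A$ violates (A2) with probability at most $n^{-g}$.*

Proof. Fix $C$, $G$, the kind of test subspace, and a sequence of blocks. The law of $A$ is invariant under rotations of the coordinates in $G$. So the row space $\mathcal U$ of $U$ is a uniformly distributed $p$-dimensional subspace.

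Let $T$ be a block, and let $S$ be the union of the earlier ones. Whether the earlier blocks are bad is determined by $U_S^TU_S$. This matrix is unchanged by rotations of the coordinates in $G\setminus S$. Conditionally on it, the space

$$\mathcal U'=\{u\in\mathcal U:\ u_S=0\}$$

is therefore uniformly distributed in $\mathbb R^{G\setminus S}$, with dimension $p'=p-|S|\ge0.95p$.

The Gram matrix of $U_{T|S}$ is the $T\times T$ block of the projection onto $\mathcal U'$. So the singular values of $U_{T|S}$ are distributed as those of $X_1(X^TX)^{-1/2}$, where $X$ is a standard Gaussian matrix of size $|G\setminus S|\times|T|$ and $X_1$ consists of its first $p'$ rows.

Since $|T|\le p'/16$, Proposition 2 with $u=\sqrt a/4$ shows that $X$ and $X_1$ both have condition number at most 3, except with probability $4e^{-p'/32}\le e^{-p/40}$. Thus any prescribed collection of at least $h/p$ blocks consists entirely of bad blocks with probability at most $e^{-h/40}\le n^{-6g}$.

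There are at most $2(n+1)^{m+2g}$ test subspaces. A sequence together with a prescribed collection is specified by a list of at most $g/10$ indices, each with two binary marks. So there are at most $n^{5g}$ choices altogether. ∎

Property (A3) excludes finitely many events of probability zero. Combining the two lemmas with Theorem 2, we obtain our main result.

**Theorem 3** *Let $A\in\mathbb R^{m\times n}$, $1\le m<n$, be a standard Gaussian matrix. With probability at least $1-e^{-n/2}-2n^{-m\ln^3n}$, the algorithm solves (1)–(2) for all $b$ and $c$ in $O(nm^2\ln^{13}n)$ operations.*

The exceptional matrices can be handled by any method that is polynomial in $n$ and $\ln\bar\chi_A$.

**Corollary 2** *There is a deterministic algorithm that solves (1)–(2) for every $A$ of rank $m$ and whose operation count satisfies, for standard Gaussian $A$,*

$$E\Big(\sup_{b,c}\ \mathrm{Ops}(A,b,c)\Big)=O(nm^2\ln^{13}n).$$

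Proof. Run our algorithm up to its operation bound and check the output. If it has not solved the pair, use the algorithm of [2], which takes $n^{O(1)}\ln(\bar\chi_A+n)$ operations. This happens only when $A$ is not typical, an event whose probability decays faster than any power of $n$.

Corollary 1 and Lemma 5 of [13] give $E(\bar\chi_A^{1/2})\le2^{O(n)}$, and hence $E(\ln^2\bar\chi_A)=O(n^2)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(1)$ to the expectation. ∎

As with $\bar\chi_A$, only the nullspace of $A$ matters.

**Corollary 3** *Let $A$ be any random matrix of rank $m$ whose nullspace is uniformly distributed; for example, its columns may be independent $N(0,\Xi)$ vectors for any positive definite $\Xi$. If we first orthonormalize the rows of $A$, the bounds of Theorem 3 and Corollary 2 hold.*

Proof. Properties (A2) and (A3) depend only on the nullspace. If $A$ satisfies (A1), so does $\hat A=(AA^T)^{-1/2}A$, because $\|\hat A\|=1$ and $\sigma_{\min}(\hat A_S)\ge\sigma_{\min}(A_S)/\|A\|$. Any two matrices with orthonormal rows and the same nullspace differ by an orthogonal left factor. So the orthonormalized matrix is typical with at least the Gaussian probability. The preprocessing costs $O(nm^2)$. ∎

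We do not know whether fast matrix multiplication can bring the cost down to about $n^\omega$, or whether a nearly cubic bound holds for all $b$ and $c$ when $A$ is a small Gaussian perturbation of an arbitrary matrix.
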